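\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\FF{\mathbb F}\def\LL{\mathbb L}
\def\cF{\mathcal F}\def\cD{\mathcal D}\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cU{\mathcal U}
\def\al{\alpha}\def\be{\beta}\def\si{\sigma}\def\ep{\epsilon}\def\ze{\zeta}
\def\ka{\kappa}\def\ga{\gamma}\def\la{\lambda}\def\De{\Delta}
\def\<{\langle}\def\>{\rangle}\def\one{\mathbf 1}

\begin{document}

\title{\large\bf Stochastic maximum principle for weighted mean-field systems\\ with common noise: the sharp time window}
\author{Claude}
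\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider a controlled McKean--Vlasov system that depends on the weighted conditional law of the state given a common noise. The data have bounded continuous first derivatives, and the weight has bounded growth rate and volatility. Let $\ga$ bound the common part of this volatility. If $\ga>0$, suppose that, as the total mass $z$ tends to infinity, the measure derivative of the drift is at most $(\ka+o(1))z^{-1}\ln^2z$ and that of the diffusion is $o(z^{-1}\ln z)$. We prove that the maximum principle holds at almost every time within distance $T_*=\pi/(\ga\sqrt{8\ka})$ of the horizon, where $T_*=\infty$ if $\ga=0$ or $\ka=0$. It holds in first order form on convex control domains and, given bounded continuous second derivatives in the space variables, in Peng's form on arbitrary domains. The constant is sharp: there are systems whose optimal control violates the principle at every earlier time, however the adjoint processes are chosen. The principle of Tang and Xiong is recovered when there is no common noise.

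\bigskip
\noindent\textbf{Keywords.} Weighted McKean--Vlasov equation, common noise, stochastic maximum principle.\\
\noindent\textbf{AMS subject classifications.} 93E20, 60H10, 49K45, 49N80

\section{Introduction}

The stochastic maximum principle (SMP) has two classical forms. On a convex control domain, a small perturbation of the control gives a first order condition (Bensoussan \cite{Be}). On a general domain with controlled diffusion, Peng \cite{Pe} found a global condition involving a second order adjoint process. For McKean--Vlasov dynamics, the first form was obtained by Andersson and Djehiche \cite{AD} and by Carmona and Delarue (see \cite{CD}), and the second by Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn, Li and Ma \cite{BLM}. Spille and Stannat \cite{SS1,SS2} recently gave a new proof of the second form and extended it to common noise. In these works all individuals have the same weight.

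Kurtz and Xiong \cite{KX} represented a class of nonlinear stochastic partial differential equations by particles that carry random weights and share a common noise. Tang and Xiong \cite{TX} introduced a control into this model, without the common noise, and proved a first order SMP on a convex domain. They added jumps in \cite{TX2}. Hambly and Jettkant \cite{HJ} treated killing with common noise, where the total mass is at most one. Likelihood weights also occur in partially observed mean-field control; see Buckdahn, Li and Ma \cite{BLM2} and Xiong and Yang \cite{XY}.

In \cite{TX} the weight stands for the wealth of an investor, and wealth is exposed to market-wide shocks. We therefore restore the common noise and study
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(t,X_t,\mu_t,u_t)dt+\si(t,X_t,\mu_t,u_t)dW_t,& X_0&=x_0\in\RR^d,\\
dA_t&=A_t\big(\al(t,X_t,\mu_t,u_t)dt+\be(t,X_t,\mu_t,u_t)dW_t\big),& A_0&=a_0>0,\\
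\<\mu_t,g\>&=\EE\big(A_tg(X_t)\,\big|\,W^0\big),\qquad g\in C_b(\RR^d).
\end{aligned}\right.
\end{equation}
The Brownian motion $W=(W^1,W^0)$ consists of an individual noise $W^1$ and a common noise $W^0$. We split $\be=(\be^1,\be^0)$ accordingly.

The difficulty is that the mass $|\mu_t|=\<\mu_t,1\>$ is now random, with tails that can be lognormal. It multiplies the Lipschitz constant of the interaction. Thus the variational process can be as large as $\exp\int|\mu_t|dt$, which has no finite moment, and the estimates of \cite{TX,TX2} are not available. We show that the obstruction is real. With the drift $\<\mu,g\>$, $g$ smooth and bounded, the SMP can fail at every time in $(0,T)$.

We then determine how much of the principle survives. Let $\ga=\sup|\be^0|$. Suppose that, for large mass, the measure derivative of the drift is at most $(\ka+o(1))\ln^2|\mu|/|\mu|$ and that of the diffusion is $o(\ln|\mu|/|\mu|)$. Theorem \ref{smp} gives the SMP for
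\[T-t<T_*=\frac{\pi}{\ga\sqrt{8\ka}},\]
in first order form on convex domains and, for data twice differentiable in space, in Peng's form on arbitrary domains. When $\ga=0$ no decay is needed and $T_*=\infty$. Theorem \ref{sharp} shows that this window cannot be enlarged. To our knowledge, neither the window nor the failure outside it has been observed before. We do not treat jumps.

The number $T_*$ is the time at which $\EE\exp(\ka\ga^2\int_0^tB_s^2ds)$ explodes, $B$ being a Brownian motion (Cameron and Martin \cite{CM}). Near $T_*$ the variations have moments only of order slightly above one, so an $L^2$ theory cannot reach it. Our main tool is a stability estimate in which the distance between two states is weighted by an average of normalized weights along the segment joining them. This choice loses nothing in the constant $\ka$.

Several other devices are borrowed. The logarithm of the weight is used in \cite{TX}. Random discount factors for unbounded Lipschitz constants appear in El Karoui and Huang \cite{EH}. We construct the adjoint processes by transposition, as in L\"u and Zhang \cite{LZ}. For general domains we let a small fraction of the population deviate, which is the known link between mean-field control and potential games \cite{LL,BC}, and then use Peng's spike variation.

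Section 2 states the results. Section 3 gives the example that proves sharpness. Section 4 proves stability, existence and uniqueness for \eqref{state}, and Section 5 proves the SMP.

\section{Stochastic maximum principle}

Let $W^1$ and $W^0$ have dimensions $d_1\ge1$ and $d_0\ge0$. We realize them on the product $\Omega^1\times\Omega^0$ of their canonical spaces. Let $\FF=(\cF_t)$ and $\FF^0=(\cF^0_t)$ be the augmented filtrations of $W$ and $W^0$. We write $\EE^0=\EE(\cdot\,|W^0)$ for integration over $\omega^1$. For a random variable $\xi$, put $\xi'=\xi(\omega',\omega^0)$ with $\omega'$ an independent copy of $\omega^1$, and let $\EE'$ be integration over $\omega'$. A star denotes transposition, and a dot the Euclidean product of vectors or matrices. The constant $K$ may change from line to line.

Let $U\subset\RR^k$ be a nonempty Borel set. Let $\cU$ be the set of $U$-valued $\FF$-progressive processes with $\EE\int_0^T|u_t|^2dt<\infty$. A control is optimal if it minimizes over $\cU$ the cost
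\begin{equation}\label{cost}
J(u)=\EE\Big(\int_0^Tf(t,X_t,A_t,\mu_t,u_t)dt+\Phi(X_T,A_T)\Big).
\end{equation}
On the space $\mathcal M_F(\RR^d)$ of finite measures we use the metric
\[\rho(\mu,\nu)=\sup\{\<\mu-\nu,g\>:\ |g|\le1,\ \mathrm{Lip}(g)\le1\}.\]

\begin{definition}
A bounded continuous function $\phi_\mu(\mu;y)$ is the derivative of $\phi:\mathcal M_F(\RR^d)\to\RR$ if
\[\phi(\nu)-\phi(\mu)=\int_0^1\<\nu-\mu,\phi_\mu(\mu+\la(\nu-\mu);\cdot)\>d\la\qquad\text{for all }\mu,\nu.\]
We put $\phi_{\mu,1}=\partial_y\phi_\mu$ and $\cD\phi=(\phi_{\mu,1},\phi_\mu)$, a row vector of length $d+1$. Vector and matrix valued functions are treated componentwise.
\end{definition}

\begin{hypothesis}\label{h1}
The functions $b,\si,\al,\be,f,\Phi$ are Borel and satisfy the following.
\begin{enumerate}
\item[(1)] They are Lipschitz in $u$, uniformly in the other variables. The functions $\al,\be$ are bounded, and $b,\si,f$ are bounded in $t$ when the other variables are fixed.
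\item[(2)] Their first derivatives in $(x,a)$, and $\cD\phi$ for $\phi=b,\si,\al,\be,f$, exist, are bounded, and are jointly continuous in the variables other than $t$.
\end{enumerate}
\end{hypothesis}

\begin{theorem}\label{wp}
Under Hypothesis \ref{h1}, equation \eqref{state} has a unique solution for each $u\in\cU$.
\end{theorem}

Let $\cD(b,\al)$ be the $(d+1)\times(d+1)$ matrix with rows $\cD b^1,\dots,\cD b^d,\cD\al$. Define
\begin{equation}\label{kappa}
\ga=\sup|\be^0|,\qquad
\ka=\inf_S\ \limsup_{|\mu|\to\infty}\ \frac{|\mu|}{\ln^2|\mu|}\sup_{t,x,u,y}\big\|S\,\cD(b,\al)\,S^{-1}\big\|\in[0,\infty].
\end{equation}
Here $\|\cdot\|$ is the operator norm and $S$ ranges over the invertible matrices. The infimum makes $\ka$ independent of the units of $x$. Put
\[T_*=\frac{\pi}{\ga\sqrt{8\ka}},\qquad I=\{t\in[0,T]:\ T-t<T_*\},\]
with $T_*=\infty$ if $\ga=0$ or $\ka=0$, and $T_*=0$ if $\ga>0$ and $\ka=\infty$.

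\begin{hypothesis}\label{h2}
Either $\ga=0$, or $|\cD\si|+|\cD\be|=o(\ln|\mu|/|\mu|)$ as $|\mu|\to\infty$, uniformly in the other variables.
\end{hypothesis}

For example, Hypothesis \ref{h2} holds if $\si$ and $\be$ do not depend on $\mu$. With $z=(x,a)$, define
\[\mathbf b=\binom{b}{a\al},\qquad \mathbf s=\binom{\si}{a\be},\qquad \mathbf P=\binom Pp,\qquad \mathbf Q=\binom Qq,\]
and the Hamiltonian
\[H(t,z,\mu,u,\mathbf P,\mathbf Q)=\mathbf P\cdot\mathbf b+\mathbf Q\cdot\mathbf s-f .\]
Fix a control $u$ with state $Z=(X,A)$ and measure $\mu$. The adjoint equations are
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp_t&=-\{H_a(t)+h_t(X_t)\}dt+q_tdW_t,&p_T&=-\Phi_a(Z_T),\\
dP_t&=-\{H_x(t)+A_t\nabla h_t(X_t)\}dt+Q_tdW_t,&P_T&=-\Phi_x(Z_T),
\end{aligned}\right.
\end{equation}
where $(t)$ abbreviates $(t,Z_t,\mu_t,u_t,\mathbf P_t,\mathbf Q_t)$ and $h_t(y)=\EE^0H_\mu(t;y)$. If we set
\[\cH_t(z,v)=H(t,z,\mu_t,v,\mathbf P_t,\mathbf Q_t)+a\,h_t(x),\]
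they read $d\mathbf P_t=-\nabla_z\cH_t(Z_t,u_t)dt+\mathbf Q_tdW_t$.

We call $(s,G)$ a \emph{localizing pair} if $s\in I$, $s<T$, $G\in\cF_s^0$, and $|\mu_s|$ is bounded on $G$. A \emph{solution on $I$} is an adapted solution of \eqref{adj} on $I$ such that, for each localizing pair, there is $r\in(1,2)$ with
\begin{equation}\label{class}
\EE\,\one_G\Big(\sup_{s\le t\le T}|\mathbf P_t|^r+\Big(\int_s^T|\mathbf Q_t|^2dt\Big)^{r/2}\Big)<\infty .
\end{equation}

For the global condition, let $\Psi_{t,\tau}$, $\tau\ge t$, solve
\[d_\tau\Psi_{t,\tau}=\mathbf b_z(\tau)\Psi_{t,\tau}d\tau+\sum_j\mathbf s^j_z(\tau)\Psi_{t,\tau}dW^{(j)}_\tau,\qquad\Psi_{t,t}=\mathrm{Id},\]
where $\mathbf s^j$ is the $j$th column of $\mathbf s$. Peng's second order adjoint process, in integrated form, is
\begin{equation}\label{Gamma}
\Gamma_t=\EE\Big(\int_t^T\Psi_{t,\tau}^*\nabla_z^2\cH_\tau(Z_\tau,u_\tau)\Psi_{t,\tau}d\tau-\Psi_{t,T}^*\nabla^2\Phi(Z_T)\Psi_{t,T}\,\Big|\,\cF_t\Big).
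\end{equation}

\begin{theorem}[Stochastic maximum principle]\label{smp}
Assume Hypotheses \ref{h1} and \ref{h2} and $T_*>0$. Let $u$ be optimal. Then \eqref{adj} has a unique solution on $I$, and the following statements hold for a.e.\ $t\in I$, almost surely.
\begin{enumerate}
\item[(i)] Suppose that $U$ is convex and that the data have derivatives in $u$, jointly continuous in the variables other than $t$. Then
\begin{equation}\label{local}
H_u(t)\cdot(v-u_t)\le0\qquad\text{for all }v\in U.
\end{equation}
In particular, $H_u(t)=0$ when $u_t$ is interior to $U$.
\item[(ii)] Let $U$ be arbitrary. Suppose that the second derivatives of the data in $(x,a)$, and $\partial_y^2\phi_\mu$ for $\phi=b,\si,\al,\be,f$, exist, are bounded, and are jointly continuous in the variables other than $t$. Then
\begin{equation}\label{global}
H(t,Z_t,\mu_t,v,\mathbf P_t,\mathbf Q_t)-H(t)+\tfrac12\,\delta\mathbf s_t(v)\cdot\Gamma_t\,\delta\mathbf s_t(v)\le0\qquad\text{for all }v\in U,
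\end{equation}
where $\delta\mathbf s_t(v)=\mathbf s(t,Z_t,\mu_t,v)-\mathbf s(t,Z_t,\mu_t,u_t)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{sharp}
Let $\ga\in(0,\infty)$, $\ka\in(0,\infty]$ and $T>T_*$. There is a problem with these values of $\ga$ and $\ka$, with $U=[-1,1]$, which satisfies Hypotheses \ref{h1} and \ref{h2} and the assumptions of both (i) and (ii), and has the following property. The control $u\equiv0$ is optimal, but for every $t\in(0,T-T_*)$ both \eqref{local} and \eqref{global} fail on an event of probability $1/2$, whatever values are given to $\mathbf P_t,\mathbf Q_t,\Gamma_t$.
\end{theorem}

\begin{remark}
If $d_0=0$, then $\ga=0$, Hypothesis \ref{h2} is void, $I=[0,T]$, and \eqref{adj} is the adjoint system of \cite{TX}. Part (i) is then \cite[Theorem 2.2]{TX}. We have spelled out the continuity of the derivatives and the condition on $f_{\mu,1}$, which are used in the proof there. The equality $H_u=0$ stated in \cite{TX} must be read as \eqref{local} at boundary points, as the example $U=[0,1]$, $f=u$, $\Phi=0$ shows.
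\end{remark}

\section{A valuation problem with a common wealth shock}

In this section we prove Theorem \ref{sharp}. One may think of $X$ as an investor's overvaluation of an asset, and of $A$ as wealth driven by the market. Investors follow the weighted average opinion, at a rate $R$ that increases with aggregate wealth.

Take $d=d_0=d_1=1$. Let $R(z)=\ka\ln^2(1+z)$ if $\ka<\infty$, and $R(z)=z$ if $\ka=\infty$. Let $g\in C_b^\infty(\RR)$ satisfy $0\le g'\le1$ and $g(x)=x$ on $[-1,1]$. Put
\[\psi(u)=\frac{|u|}{2T(1-\ln|u|)},\qquad\psi(0)=0.\]
Then $\psi\in C^1[-1,1]$, $\psi'(0)=0$ and $0\le\psi\le1/(2T)$. Moreover $\psi(u)\ge c_\theta|u|^{1/\theta}$ for each $\theta\in(0,1)$, with $c_\theta>0$. Consider
\begin{equation}\label{ex}
dX_t=\Big(\frac{R(|\mu_t|)}{|\mu_t|}\<\mu_t,g\>+\psi(u_t)\Big)dt,\qquad
dA_t=A_t\Big(\frac{\ga^2}2dt+\ga\,dW_t^0\Big),
\end{equation}
with $X_0=0$ and $A_0=1$. The cost is
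\[J(u)=\EE\Big(\int_0^Tc(t)\chi(A_t)u_t\,dt+\Phi(X_T)\Big).\]
Here $\chi,\Phi\in C_b^\infty(\RR)$ take values in $[0,1]$, $\chi(a)>0$ exactly when $a>1$, $\Phi(0)=0$, and $\Phi(x)=1$ for $|x|\ge1/2$. The bounded function $c\ge0$ is chosen below.

The functions $R(z)/z$ and $z(R(z)/z)'$ are bounded and continuous on $[0,\infty)$, so all the regularity assumptions hold. The matrix $\cD(b,\al)$ has first row $(b_{\mu,1},b_\mu)$ and second row zero. We have $|\mu|b_{\mu,1}=R(|\mu|)g'(y)$, and $|\mu||b_\mu|\le KR(|\mu|)$ for large $|\mu|$. Taking $S=\mathrm{diag}(\delta,1)$ with $\delta\downarrow0$ shows that the index in \eqref{kappa} is at most $\ka$. It is at least $\ka$ because $R(|\mu|)/|\mu|$ is an eigenvalue at $y=0$.

\begin{lemma}\label{cusp}
For each $s\in(0,T-T_*)$ there is $c_s\in(0,1]$ such that
\[\EE\Phi(X_T)\ge c_s\,\EE\int_0^s\one_{\{W_t^0\ge0\}}|u_t|dt\qquad\text{for all }u\in\cU.\]
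\end{lemma}

\begin{proof}
We have $|\mu_t|=A_t=e^{\ga W_t^0}$. Write $X=Y+C$, where $Y_t=\int_0^t\psi(u_\tau)d\tau\in[0,1/2]$. Then $C$ is $\FF^0$-adapted and
\[\dot C_t=R(A_t)\,\EE^0g(Y_t+C_t),\qquad C_0=0.\]
Since $\dot C\ge R(A)g(C)$, we have $C\ge0$, and so $C$ is nondecreasing.

Let $y=\EE^0Y_s\in[0,1/2]$, which is $\cF_s^0$-measurable. If $C_T<1/2$, then $X$ stays in $[0,1]$ and $\dot C\ge R(A)(y+C)$ on $[s,T]$. In that case $1>y+C_T\ge y\exp\int_s^TR(A_t)dt$. Hence
\begin{equation}\label{ex1}
\EE\Phi(X_T)\ge\PP\Big(y\exp\int_s^TR(A_t)dt\ge1\Big).
\end{equation}

Put $l=T-s>T_*$. There is a finite $\ka_1$ such that
\[R(z)\ge\ka_1(\ln^+z)^2-K,\qquad \theta_0:=\frac{\pi^2}{8\ka_1\ga^2l^2}<1.\]
Let
\[N=\int_s^T(W_t^0-W_s^0)\sqrt{2/l}\,\sin\frac{\pi(t-s)}{2l}\,dt .\]
This variable is centered Gaussian with variance $4l^2/\pi^2$, and it is independent of $\cF_s$. On $\{W_s^0\ge0\}$, the Cauchy--Schwarz inequality gives $\int_s^TR(A_t)dt\ge\ka_1\ga^2(N^+)^2-K$.

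Fix $\theta\in(\theta_0,1)$. By the Gaussian tail estimate, on $\{W_s^0\ge0\}$ the event in \eqref{ex1} has conditional probability at least $K^{-1}y^\theta$ given $\cF_s$. By Jensen's inequality, $y^\theta\ge K^{-1}\EE^0\int_0^s|u_t|dt$. Thus
\[\EE\Phi(X_T)\ge K^{-1}\EE\int_0^s\one_{\{W_s^0\ge0\}}|u_t|dt .\]
Finally, $\PP(W_s^0\ge0\,|\,\cF_t)\ge1/2$ on $\{W_t^0\ge0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $s_j\in(0,T-T_*)$ increasing to $T-T_*$, and set $c=\sum_{j\ge1}2^{-j}c_{s_j}\one_{[0,s_j]}$. Averaging Lemma \ref{cusp} over $j$ gives
\[J(u)\ge\EE\int_0^Tc(t)\chi(A_t)(u_t+|u_t|)dt\ge0=J(0).\]
So $u\equiv0$ is optimal. Since $\psi'(0)=0$, we have $H_u(t)=-c(t)\chi(A_t)$ for any adjoint values. For $0<t<T-T_*$ this is nonzero on $\{W_t^0>0\}$, so \eqref{local} fails there. Since $\delta\mathbf s=0$, \eqref{global} says that $0$ maximizes $H$, and this fails too.
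\end{proof}

\begin{remark}
The failure is not caused by low regularity. With $\psi(u)=u^2/(2T)$ the proof works with $\theta=1/2$ for $s<T-\sqrt2\,T_*$, and $c$ may be replaced by a smaller smooth function. For the linear interaction $\<\mu,g\>$ we have $T_*=0$, so we obtain smooth data for which the SMP fails on all of $(0,T)$.
\end{remark}

\begin{remark}
In Hypothesis \ref{h2}, $o$ cannot be replaced by $O$. Take $d=2$. Let $g\in C_b^\infty(\RR^2;\RR^2)$ be the identity on $\{|x|\le2\}$, and let $\mathsf J$ be the rotation by $\pi/2$. Keep $A$ and the form of the cost, and let $X_0=0$,
\[dX_t=\one_{\{t\le1\}}\binom{\psi(u_t)}{0}dt+\one_{\{t>1\}}\frac{\ln(1+|\mu_t|)}{|\mu_t|}\,\mathsf J\<\mu_t,g\>\,dW_t^0 .\]
Here $\ka=0$, so $T_*=\infty$. The process $\bar X=\EE^0X$ satisfies $|X-\bar X|\le1/2$. For $t>1$, It\^o's formula gives $d|\bar X|^2=\ln^2(1+A)|\bar X|^2dt$ while $|\bar X|<3/2$. Hence \eqref{ex1} holds with $s=1$ and $R(z)=\frac12\ln^2(1+z)$. If $T>1+\pi/(2\ga)$, the rest of the proof applies with $c=c_1\one_{[0,1]}$, and the SMP fails on $(0,1)$. We do not determine the exact window for such diffusion coefficients.
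\end{remark}

\section{Proof of stability, existence and uniqueness}

Hypothesis \ref{h1} is assumed from now on. Nothing in this section changes if an event independent of $W$ is added to $\cF_0$ and is integrated out by $\EE^0$.

Let $\LL$ be the set of progressive processes that belong to $L^n(dt\times d\PP)$ for every $n<\infty$. We write $\|\cdot\|_{L^n}$ for the norm of that space and $\|\cdot\|_r$ for the norm of $L^r(\PP)$. We use the coordinates $\ze=(x,\ln a)$, in which the coefficients are
\[\tilde b=\binom{b}{\al-\frac12|\be|^2},\qquad\tilde\si=\binom\si\be .\]
Let $\tilde f,\tilde\Phi$ be $f,\Phi$ as functions of $\ze$.

An It\^o process $\ze=(X,\ln A)$ starting from $(x_0,\ln a_0)$ is called \emph{regular} if the $dt$, $dW$ and $dW^0$ coefficients of $\ln A$ are bounded by $\sup|\al-\frac12|\be|^2|$, $\sup|\be|$ and $\ga$, respectively. Convex combinations of regular processes are regular. The \emph{law} of $\ze$ will mean $\mu_t=\EE^0(A_t\delta_{X_t})$, and its \emph{mass} is $m_t=\EE^0A_t$. For two regular processes,
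\begin{equation}\label{rho}
\rho(\mu_t,\bar\mu_t)\le2\,\EE^0\big((A_t+\bar A_t)(|\ze_t-\bar\ze_t|\wedge1)\big).
\end{equation}

Let $\nu$ be an $\FF^0$-progressive flow of measures with $|\nu|\in\LL$, and let $v\in\cU$. The Lipschitz equation $d\ze=\tilde b(t,X,\nu,v)dt+\tilde\si(t,X,\nu,v)dW$ has a unique solution $\ze^{\nu,v}$ starting from $(x_0,\ln a_0)$. This solution is regular and square integrable, and
\begin{equation}\label{frozen}
\EE\sup_{t\le T}|\ze_t^{\nu,v}-\ze_t^{\bar\nu,v}|^2\le K\,\EE\int_0^T\rho(\nu_t,\bar\nu_t)^2dt .
\end{equation}

\begin{lemma}\label{mass}
If $\ze$ is regular, then $d\ln m_t=c_tdt+\bar\be_tdW_t^0$ with $|c|\le K$ and $|\bar\be|\le\ga$. All moments of $\sup_t(A_t+A_t^{-1}+m_t+m_t^{-1})$ are bounded uniformly over regular processes.
\end{lemma}

\begin{proof}
Write $dA=A(\al_tdt+\be_tdW)$, with bounded coefficients and $|\be_t^0|\le\ga$. Applying $\EE^0$ gives $dm=\EE^0(A\al_t)dt+\EE^0(A\be^0_t)dW^0$. These two coefficients are bounded by $Km$ and $\ga m$, so It\^o's formula gives the first claim. The second holds because $\ln A$ and $\ln m$ have bounded coefficients.
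\end{proof}

For an invertible matrix $S$, define the nondecreasing functions
\[k_0(z)=\sup_{|\mu|\le z}\ \sup_{t,x,u,y}|\mu|\,\|S\,\cD\tilde b\,S^{-1}\|,\qquad k_1(z)=\sup_{|\mu|\le z}\ \sup_{t,x,u,y}|\mu|\,|\cD\tilde\si| .\]
Both are at most $Kz$. The next lemma is where $T_*$ enters.

\begin{lemma}\label{expo}
Assume Hypothesis \ref{h2}. Let $0\le s<\bar s\le T$ and $\bar r\ge1$ satisfy $\bar r(\bar s-s)^2<T_*^2$. Then $S$ can be chosen so that, for all constants $L,N\ge1$,
\[\EE\Big(\one_{\{m_s\vee\bar m_s\le N\}}\exp\Big\{\bar r\int_s^{\bar s}(k_0+Lk_1^2)(m_t\vee\bar m_t)dt\Big\}\Big)\le K\]
uniformly over the masses $m,\bar m$ of two regular processes.
\end{lemma}

\begin{proof}
If $\ga=0$, the masses are bounded by Lemma \ref{mass}. Let $\ga>0$, so that $\ka<\infty$. Choose $\bar\ka>\bar r\ka$ and $s_1>\bar s$ with $\ga\sqrt{2\bar\ka}\,(s_1-s)<\pi/2$.

By Hypothesis \ref{h2}, $k_1(z)^2=o(\ln^2z)$, and $\cD\tilde b$ differs from $\cD(b,\al)$ by $o(\ln|\mu|/|\mu|)$. So we can choose $S$ such that, for every $L$,
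\[\limsup_{z\to\infty}\ \bar r(k_0+Lk_1^2)(z)/\ln^2z<\bar\ka.\]
Let $M,\bar M$ be the martingale parts of $\ln m,\ln\bar m$, started from $0$ at time $s$. On $\{m_s\vee\bar m_s\le N\}$, Lemma \ref{mass} gives
\[\bar r(k_0+Lk_1^2)(m_t\vee\bar m_t)\le K+\bar\ka\,(M_t^2\vee\bar M_t^2).\]

The function $\varrho(t)=\ga^{-1}\sqrt{2\bar\ka}\tan(\ga\sqrt{2\bar\ka}\,(s_1-t))$ solves $\dot\varrho=-2\bar\ka-\ga^2\varrho^2$. On $[s,\bar s]$ it is bounded and bounded away from zero. Since $d\<M\>\le\ga^2dt$, the drift of $V=e^{\varrho M^2/2}$ is at most $(\frac12\ga^2\varrho-\bar\ka M^2)V$. The same holds for $\bar V=e^{\varrho\bar M^2/2}$. The inequality $xe^{-\varrho x/2}\le2/\varrho$, with $x=|M^2-\bar M^2|$, gives
\[(M^2\vee\bar M^2)(V+\bar V)\le M^2V+\bar M^2\bar V+\frac2\varrho(V+\bar V).\]
Hence, for large $K$,
\[(V_t+\bar V_t)\exp\int_s^t\big(\bar\ka(M_\tau^2\vee\bar M_\tau^2)-K\big)d\tau\]
is a positive supermartingale. It starts from $2$, and $V+\bar V\ge2$. Therefore $\EE\exp(\bar\ka\int_s^{\bar s}M_t^2\vee\bar M_t^2\,dt)\le e^{KT}$.
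\end{proof}

We say that a continuous process $\De$ \emph{has moments locally} if there are $\FF^0$-stopping times $\tau_N\le T$ such that $\PP(\tau_N<T)\to0$ and $\sup_{t\le\tau_N}|\De_t|$ has moments of all orders.

\begin{lemma}\label{basic}
Let $w_0=1$, $dw=w(c\,dt+\bar c\,dW)$ with $|c|+|\bar c|\le K$, and $\EE^0w_t=1$. Let $\De$ have moments locally, with $\De_0=0$ and $d\De=F^1dt+F^2dW$. Suppose that
\begin{equation}\label{dom}
\begin{aligned}
|SF^1|&\le L^0\,\EE^0(w|S\De|)+K(|\De|+|e|),\\
|F^2|&\le L^1\,\EE^0(w|\De|)+K(|\De|+|e|),
\end{aligned}
\end{equation}
where $e,L^0,L^1\in\LL$ and $L^0,L^1\ge0$ are $\FF^0$-progressive.
\begin{enumerate}
\item[(a)] For $n\ge2$ there is $K_n$ with the following property. If $\Lambda_t=\int_0^t\dot\Lambda_\tau d\tau$ is $\FF^0$-adapted, $\dot\Lambda\in\LL$ and $\dot\Lambda\ge L^0+K_n(1+(L^1)^2)$, then
\begin{equation}\label{disc}
\EE\big(\exp(-n\Lambda_t)w_t|\De_t|^n\big)\le K_n\,\EE\int_0^t\exp(-n\Lambda_\tau)w_\tau|e_\tau|^nd\tau .
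\end{equation}
\item[(b)] If $e$ vanishes outside $[s,T]\times G$ with $G\in\cF_s^0$, then so does $\De$.
\item[(c)] In case (b), assume Hypothesis \ref{h2}. Let $1\le r<\bar r$, and let $\bar s,\bar r,S$ be as in Lemma \ref{expo}. Suppose $L^i=k_i(m\vee\bar m)$ for the masses of two regular processes, with $m_s\vee\bar m_s\le N$ on $G$. Then, for some $n<\infty$,
\begin{equation}\label{Lr}
\sup_{t\le\bar s}\|\De_t\|_r\le K\|e\|_{L^{2n}} .
\end{equation}
\end{enumerate}
The constants depend on the processes only through the stated bounds.
\end{lemma}

\begin{proof}
(a) Put $y=S\De$ and $\bar y=\EE^0(w|y|)$. By It\^o's formula and Young's inequality, the drift of $w|y|^n$ is at most
\[w\Big\{L^0\big((n-1)|y|^n+\bar y^n\big)+K(1+(L^1)^2)(|y|^n+\bar y^n)+K|e|^n\Big\}.\]
Since $\EE^0w=1$, Jensen's inequality gives $\EE^0(w\bar y^n)=\bar y^n\le\EE^0(w|y|^n)$. So $\EE^0$ of the drift is at most
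\[n\big(L^0+K_n(1+(L^1)^2)\big)\EE^0(w|y|^n)+K\,\EE^0(w|e|^n).\]
Apply It\^o's formula to $\exp(-n\Lambda)w|y|^n$ up to $t\wedge\tau_N$ and take expectations. As $\Lambda$ and $\tau_N$ depend only on $W^0$, the first term above is absorbed by $\dot\Lambda$. Fatou's lemma gives \eqref{disc}.

(b) By (a), $\De=0$ on $[0,s]$. Then $\one_{G^c}\De$ is adapted and satisfies \eqref{dom} with $e=0$, so it vanishes.

(c) Define $n$ by $2/n=1/r-1/\bar r$. Since $\De_s=0$, the proof of (a) applies on $[s,T]$ with $\Lambda_t=\int_s^t(L^0+K_n(1+(L^1)^2))d\tau$. By H\"older's inequality,
\[\|\De_t\|_r\le\big\|\exp(-\Lambda_t)w_t^{1/n}\De_t\big\|_n\,\big\|w_t^{-1/n}\big\|_n\,\big\|\one_G\exp\Lambda_t\big\|_{\bar r}.\]
Both $w$ and $w^{-1}$ have all moments. So the first factor is at most $K\|e\|_{L^{2n}}$ by \eqref{disc}, and the second is bounded. The third is bounded by Lemma \ref{expo}.
\end{proof}

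A regular process $\ze$ with law $\mu$ is a \emph{solution with control $u$ and defect $e=(e^1,e^2)\in\LL$} if
\[d\ze_t=\big(\tilde b(t,X_t,\mu_t,u_t)+e^1_t\big)dt+\big(\tilde\si(t,X_t,\mu_t,u_t)+e_t^2\big)dW_t .\]

\begin{lemma}\label{stab}
Let $\ze,\bar\ze$ be solutions with the same control, and let $e$ be the difference of their defects. Then, for every $S$, the process $\De=\bar\ze-\ze$ satisfies the assumptions of Lemma \ref{basic} with $L^i=k_i(m\vee\bar m)$.
\end{lemma}

\begin{proof}
The coefficients of $\De$ are bounded by $K(|\De|+m+\bar m+|e|)$. Hence $\sup_t|\De_t|$ has all moments.

For $\la\in[0,1]$, let $\ze^\la=\ze+\la\De=(X^\la,\ln A^\la)$, with law $\mu^\la$ and mass $m^\la$. This process is regular, and $m^\la\le m\vee\bar m$ by convexity. For $\phi=\tilde b,\tilde\si,\tilde f$, differentiation in $\la$ gives
\begin{multline}\label{mv}
\phi(t,\bar\ze,\bar\mu,u)-\phi(t,\ze,\mu,u)\\
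=\int_0^1\Big\{\phi_\ze(t,\ze^\la,\mu^\la,u)\De+\EE'\big((A^\la)'\,\cD\phi(t,\ze^\la,\mu^\la,u;(X^\la)')\De'\big)\Big\}d\la .
\end{multline}
The differentiation is justified by dominated convergence, because $\cD\phi$ is bounded and continuous. Now set
\[w_t=\int_0^1\frac{A_t^\la}{m_t^\la}\,d\la .\]
Then $w_0=1$ and $\EE^0w_t=1$. By Lemma \ref{mass}, the It\^o coefficients of $A^\la/m^\la$ are bounded by $KA^\la/m^\la$. By the stochastic Fubini theorem, those of $w$ are bounded by $Kw$. Finally, at $\mu^\la$ we have $\|S\cD\tilde bS^{-1}\|\le L^0/m^\la$ and $|\cD\tilde\si|\le L^1/m^\la$. Inserting these bounds into \eqref{mv} gives \eqref{dom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
Uniqueness follows from Lemma \ref{stab} and \eqref{disc} with $e=0$.

For existence, construct $\ze^j=\ze^{\nu^j,u}$ successively on intervals of length $1/j$, where $\nu_t^j=\mu^j_{(t-1/j)^+}$ and $\mu^j$ is the law of $\ze^j$. By Lemma \ref{mass} and linear growth, $\EE\sup_t|\ze_t^j|^2\le K$, and
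\[\EE|\ze^j_t-\ze^j_\tau|^2\le K\,\EE\int_\tau^t(1+|u_l|^2)dl,\qquad \tau\le t.\]
By \eqref{rho} and Lemma \ref{mass}, $\rho(\nu^j,\mu^j)\to0$ in every $L^n(dt\times d\PP)$. So $\ze^j$ is a solution whose defect tends to zero in every $L^n$.

Apply \eqref{disc} to $\ze^i-\ze^j$ with $\dot\Lambda=K(1+m^i+m^j)^2$. The variables $\Lambda_T$ and $w_t^{-1}$ are bounded in probability, uniformly in $i,j$. Hence $(\ze_t^j)$ is Cauchy in probability for each $t$. By \eqref{rho}, $\rho(\nu^i,\nu^j)\to0$ in $L^2(dt\times d\PP)$. By \eqref{frozen}, $\ze^j$ converges uniformly in $t$, in mean square. By \eqref{rho} again, $\nu^j$ converges to the law of the limit, so the limit solves \eqref{state}.
\end{proof}

\section{Proof of the stochastic maximum principle}

We work under the assumptions of Theorem \ref{smp}. Let $\ze=(X,\ln A)$ be the optimal state, with law $\mu$ and mass $m$. For $\phi=\tilde b,\tilde\si,\tilde f$ put
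\[\cL_t^\phi\xi=\phi_\ze(t,\ze_t,\mu_t,u_t)\xi_t+\EE'\big(A_t'\,\cD\phi(t,\ze_t,\mu_t,u_t;X_t')\xi_t'\big).\]
For $e=(e^1,e^2)\in\LL$, the variational equation is
\begin{equation}\label{var}
d\xi_t=(\cL_t^{\tilde b}\xi+e^1_t)dt+(\cL_t^{\tilde\si}\xi+e^2_t)dW_t,\qquad\xi_0=0 .
\end{equation}
Its coefficients satisfy \eqref{dom} with $w=A/m$ and $L^i=k_i(m)$.

Equation \eqref{var} has a unique solution $\xi^e$ having moments locally. Uniqueness follows from \eqref{disc}. For existence, stop the equation at $\tau_N=T\wedge\inf\{t:m_t\ge N\}$. The mean-field terms are then bounded by $KN\EE^0(w|\xi|)$. Use Picard iteration in these terms. By \eqref{disc} with $L^0=L^1=0$, the successive differences $\De^j$ satisfy
\[\EE(w_t|\De_t^{j+1}|^n)\le K\int_0^t\EE(w_\tau|\De_\tau^j|^n)d\tau\]
for every $n\ge2$. Thus the stopped equations have solutions with all moments, and these are consistent in $N$ by uniqueness.

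For a localizing pair $(s,G)$, let $\LL_{s,G}$ be the set of elements of $\LL$ that vanish outside $[s,T]\times G$. Choose $r\in(1,2)$ with $r(T-s)^2<T_*^2$. By \eqref{Lr}, there is $n$ such that
\begin{equation}\label{xir}
\sup_{t\le T}\|\xi_t^e\|_r\le K\|e\|_{L^{2n}},\qquad e\in\LL_{s,G}.
\end{equation}
The linearized cost is
\[\Theta(\xi)=\EE\Big(\int_0^T\cL_t^{\tilde f}\xi\,dt+\nabla\tilde\Phi(\ze_T)\cdot\xi_T\Big)=\EE\Big(\int_0^TF_t\cdot\xi_t\,dt+\nabla\tilde\Phi(\ze_T)\cdot\xi_T\Big).\]
Here $F_t$ is obtained by exchanging $\omega^1$ and $\omega'$, and $|F_t|\le K(1+A_t)$.

We next write \eqref{adj} in the coordinates $\ze$. Put
\[\tilde P=\binom P{Ap},\qquad\tilde Q=\binom Q{A(q+p\be)},\]
with $\be$ evaluated along the optimal state and control. This change of variables preserves the class \eqref{class}, and
\begin{equation}\label{Hiota}
\tilde P\cdot\tilde b_\iota+\tilde Q\cdot\tilde\si_\iota-f_\iota=H_\iota,\qquad\iota=x,\mu,u,
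\end{equation}
whenever the derivative exists. It\^o's formula gives $d(Ap)=A(f_a-h_t(X))dt+A(q+p\be)dW$. So \eqref{adj} is equivalent to
\begin{equation}\label{adj2}
d\tilde P_t=-\big(\cL_t^*(\tilde P,\tilde Q)-F_t\big)dt+\tilde Q_tdW_t,\qquad\tilde P_T=-\nabla\tilde\Phi(\ze_T),
\end{equation}
where
\[\cL_t^*(\tilde P,\tilde Q)=\nabla_\ze(\tilde P_t\cdot\tilde b+\tilde Q_t\cdot\tilde\si)+A_t\,\EE'\big(\cD(\tilde P_t'\cdot\tilde b+\tilde Q_t'\cdot\tilde\si)(t,X_t',\mu_t,u_t';X_t)\big)^* .\]
By Fubini's theorem,
\[\EE\big(\xi_t\cdot\cL_t^*(\tilde P,\tilde Q)\big)=\EE\big(\tilde P_t\cdot\cL_t^{\tilde b}\xi+\tilde Q_t\cdot\cL_t^{\tilde\si}\xi\big)\]
whenever the integrals converge absolutely.

\begin{lemma}\label{dual}
Equation \eqref{adj} has a unique solution on $I$. For every localizing pair,
\begin{equation}\label{duality}
\Theta(\xi^e)=-\EE\int_s^T(\tilde P_t\cdot e_t^1+\tilde Q_t\cdot e_t^2)dt,\qquad e\in\LL_{s,G}.
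\end{equation}
\end{lemma}

\begin{proof}
Fix $(s,G)$. Multiplication by $\one_G$ commutes with $\cL_t^*$ for $t\ge s$. We first solve \eqref{adj2} on $[s,T]$ with $F$ and $\nabla\tilde\Phi$ multiplied by $\one_G$.

\emph{Existence.} By \eqref{xir}, the linear functional $e\mapsto\Theta(\xi^e)$ is bounded in the $L^{2n}$ norm. So \eqref{duality} holds for some progressive pair $(\tilde P,\tilde Q)$ in the dual space, supported in $[s,T]\times G$. The process $D=\cL^*(\tilde P,\tilde Q)-\one_GF$ belongs to $L^{r_0}([s,T]\times\Omega)$ for some $r_0\in(1,2)$. Martingale representation gives $(\hat P,\hat Q)$, vanishing off $G$ and satisfying the bound \eqref{class} with exponent $r_0$, such that
\[d\hat P=-D\,dt+\hat Q\,dW,\qquad\hat P_T=-\one_G\nabla\tilde\Phi(\ze_T).\]
Take a bounded $\hat e\in\LL_{s,G}$ and put $\xi=\int\hat e^1dt+\int\hat e^2dW$. This process has all moments. It equals $\xi^e$ for $e=\hat e-(\cL^{\tilde b}\xi,\cL^{\tilde\si}\xi)\in\LL_{s,G}$. Using first \eqref{duality} and then It\^o's formula for $\hat P\cdot\xi$, we get
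\begin{align*}
\EE\int_s^T(\tilde P\cdot\hat e^1+\tilde Q\cdot\hat e^2)dt
&=\EE\Big(\int_s^TD\cdot\xi\,dt-\nabla\tilde\Phi(\ze_T)\cdot\xi_T\Big)\\
&=\EE\int_s^T(\hat P\cdot\hat e^1+\hat Q\cdot\hat e^2)dt .
\end{align*}
Hence $(\tilde P,\tilde Q)=(\hat P,\hat Q)$ a.e., and this pair solves the equation.

\emph{Uniqueness.} Let $(\hat P,\hat Q)$ solve the homogeneous equation on $[s,T]$ and satisfy the bound \eqref{class} on all of $\Omega$, with exponent $r_0$. Let $r_1$ be the conjugate exponent. Suppose that $\hat P_{t_2}=0$, and take $t_1\in[s,t_2)$ with $3r_1(t_2-t_1)^2<T_*^2$.

Let $e$ be bounded and supported in $[t_1,t_2]\times\{m_{t_1}\le N\}$. By \eqref{Lr}, $\sup_{t\le t_2}\|\xi_t^e\|_{3r_1}<\infty$. So the coefficients of \eqref{var} on $[t_1,t_2]$, and hence $\sup_{t\le t_2}|\xi_t^e|$, are integrable to the power $2r_1$. We may therefore take expectations in It\^o's formula for $\hat P\cdot\xi^e$, and we obtain $\EE\int_{t_1}^{t_2}(\hat P\cdot e^1+\hat Q\cdot e^2)dt=0$. Thus $(\hat P,\hat Q)=0$ on $[t_1,t_2]$. Finitely many such steps, starting from $t_2=T$, cover $[s,T]$.

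By uniqueness, the solutions for two pairs $(s,G)$ and $(\bar s,\bar G)$ agree on $[s\vee\bar s,T]\times(G\cap\bar G)$. Since $\{m_s\le N\}$ increases to $\Omega$, they patch together to a unique solution on $I$.
\end{proof}

For a process $\bar\ze$, a flow $\nu$ and a control $v$, write
\[C(\bar\ze,\nu,v)=\EE\Big(\int_0^T\tilde f(t,\bar\ze_t,\nu_t,v_t)dt+\tilde\Phi(\bar\ze_T)\Big).\]
In what follows we fix a localizing pair $(s,G)$ with $s>0$. Countably many sets $[s,T]\times G$ of this kind cover $I\times\Omega$ up to a null set. So it suffices to prove \eqref{local} and \eqref{global} on $[s,T]\times G$.

\begin{lemma}\label{first}
Let $\ze^\ep$, with law $\mu^\ep$, be solutions with control $u$ and defects $\ep e^\ep$. Suppose that $e^\ep\in\LL_{s,G}$ is bounded in every $L^n$.
\begin{enumerate}
\item[(a)] We have $\sup_t\|\ze_t^\ep-\ze_t\|_r\le K\ep$.
\item[(b)] If $e^\ep\to e$ in measure as $\ep\downarrow0$, then
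\[\ep^{-1}\big(C(\ze^\ep,\mu^\ep,u)-J(u)\big)\to-\EE\int_s^T(\tilde P\cdot e^1+\tilde Q\cdot e^2)dt .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{stab} and \eqref{Lr}.

For (b), put $\eta^\ep=(\ze^\ep-\ze)/\ep$. By (a) and \eqref{rho}, the factors multiplying $\De$ and $\De'$ in \eqref{mv}, with $\bar\ze=\ze^\ep$, converge in measure to their values at $\la=0$. They are bounded in every $L^n$ by Lemma \ref{mass}. So, by H\"older's inequality, for $\phi=\tilde b,\tilde\si,\tilde f$,
\begin{gather*}
\ep^{-1}\big(\phi(t,\ze^\ep,\mu^\ep,u)-\phi(t,\ze,\mu,u)\big)=\cL^\phi\eta^\ep+R^{\phi,\ep},\\
|R^{\phi,\ep}|\le\delta^\ep\big(|\eta^\ep|+(\EE^0|\eta^\ep|^r)^{1/r}\big),
\end{gather*}
where $\delta^\ep\to0$ in every $L^n(dt\times d\PP)$. The terminal cost is expanded in the same way. Since $\eta^\ep$ is bounded in $L^r$, we get
\[\ep^{-1}\big(C(\ze^\ep,\mu^\ep,u)-J(u)\big)=\Theta(\eta^\ep)+o(1).\]

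Let $\Lambda^\ep_t=K\int_0^t(1+m_\tau+m^\ep_\tau)^2d\tau$ with $K$ large. By Lemma \ref{stab} and \eqref{disc} with $n=16$, the process $\exp(-\Lambda^\ep)\eta^\ep$ is bounded in $L^8$. As $\Lambda^\ep$ depends only on $W^0$, it follows that $\exp(-\Lambda^\ep)R^{\phi,\ep}\to0$ in $L^4$.

The difference $\eta^\ep-\xi^e$ solves \eqref{var} with source $e^\ep-e+(R^{\tilde b,\ep},R^{\tilde\si,\ep})$. So \eqref{disc} with $n=2$ gives
\[\EE\Big(\exp(-2\Lambda_t^\ep)\frac{A_t}{m_t}|\eta_t^\ep-\xi_t^e|^2\Big)\to0 .\]
Since $\Lambda_T^\ep$ is bounded in probability, $\eta_t^\ep\to\xi_t^e$ in probability for every $t$. The $L^r$ bound with $r>1$ provides uniform integrability, so $\Theta(\eta^\ep)\to\Theta(\xi^e)$. Now apply \eqref{duality}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}(i)]
Fix $v\in U$ and a progressive set $E\subset[s,T]\times G$ on which $u$ is bounded. Let $\ze^\ep$ be the state for $u^\ep=u+\ep\one_E(v-u)$. It is a solution with control $u$ and defect $\ep e^\ep$, where $e^\ep\in\LL_{s,G}$ is uniformly bounded. By Lemma \ref{first}(a), $e^\ep\to\one_E(\tilde b_u,\tilde\si_u)(v-u)$ in measure, and
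\[J(u^\ep)-C(\ze^\ep,\mu^\ep,u)=\ep\,\EE\int_s^T\one_Ef_u\cdot(v-u_t)dt+o(\ep).\]
Lemma \ref{first}(b) and \eqref{Hiota} give
\[0\le\lim_{\ep\downarrow0}\frac{J(u^\ep)-J(u)}\ep=-\EE\int_s^T\one_EH_u(t)\cdot(v-u_t)dt .\]
Varying $E$, and letting $v$ run through a countable dense subset of $U$, we obtain \eqref{local}.
\end{proof}

For part (ii) we first compare controls with the flow $\mu$ held fixed. Let $Z^v=(X^v,A^v)$ correspond to $\ze^{\mu,v}$, let $\mu^v$ be its law, and put
\[\hat J(v)=\EE\,\one_G\Big(\int_s^T\big\{f(t,Z_t^v,\mu_t,v_t)-A_t^vh_t(X_t^v)\big\}dt+\Phi(Z_T^v)\Big).\]

\begin{lemma}\label{split}
If $v\in\cU$ and $v-u$ is a bounded element of $\LL_{s,G}$, then $\hat J(v)\ge\hat J(u)$.
\end{lemma}

\begin{proof}
\emph{Step 1: two populations.} Add to $\cF_0$ an independent event $B$ of probability $\ep$. Solve \eqref{state} with the control $u\one_{B^c}+v\one_B$, and let $\nu$ be the resulting flow. This state is a solution with control $u$ and a defect in $\LL_{s,G}$. So $\nu=\mu$ outside $[s,T]\times G$, by Lemmas \ref{stab} and \ref{basic}(b).

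On the original space put $\ze^{(1)}=\ze^{\nu,u}$ and $\ze^{(2)}=\ze^{\nu,v}$, with laws $\mu^{(1)},\mu^{(2)}$. Both processes equal $\ze$ outside $[s,T]\times G$. The state above is $\ze^{(1)}\one_{B^c}+\ze^{(2)}\one_B$, so
\[\nu=(1-\ep)\mu^{(1)}+\ep\mu^{(2)}.\]
Its cost is $J_\ep=(1-\ep)C(\ze^{(1)},\nu,u)+\ep C(\ze^{(2)},\nu,v)$.

\emph{Step 2: $J_\ep\ge J(u)$.} Since $s>0$ and $d_1\ge1$, there are independent events $B_j\in\sigma(W_t^1:t\le s)$ of probability $\ep$. The controls $u^j=u\one_{B_j^c}+v\one_{B_j}$ belong to $\cU$, and
\[\ze^{\nu,u^j}=\ze^{(1)}\one_{B_j^c}+\ze^{(2)}\one_{B_j}.\]
By Bessel's inequality on $\Omega^1$, $\EE^0((\one_{B_j}-\ep)Y)\to0$ a.s.\ and in $L^2$, for every $Y\in L^2(\PP)$. We use this twice. Taking for $Y$ the difference of the two random costs gives $C(\ze^{\nu,u^j},\nu,u^j)\to J_\ep$. Taking $Y=A_t^{(2)}g(X_t^{(2)})-A_t^{(1)}g(X_t^{(1)})$, with $g$ in a countable convergence determining class, shows that the law of $\ze_t^{\nu,u^j}$ tends to $\nu_t$ a.s.

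Thus $\ze^{\nu,u^j}$ is a solution with control $u^j$ whose defect lies in $\LL_{s,G}$ and tends to zero in every $L^n$. By \eqref{Lr}, its distance from the true state of $u^j$ tends to zero in $L^r$, uniformly in $t$. As $f$ and $\Phi$ are Lipschitz, \eqref{rho} and Lemma \ref{mass} give $J(u^j)\to J_\ep$. Hence $J_\ep\ge J(u)$.

\emph{Step 3: the limit $\ep\downarrow0$.} The process $\ze^{(1)}$ is a solution with control $u$ and defect $\ep e^\ep$, where
\[e^\ep=\int_0^1\big\<\mu^{(2)}-\mu^{(1)},(\tilde b_\mu,\tilde\si_\mu)\big(t,X^{(1)},\mu^{(1)}+\la(\nu-\mu^{(1)}),u;\cdot\big)\big\>d\la .\]
This process lies in $\LL_{s,G}$ and is bounded by $K(|\mu^{(1)}|+|\mu^{(2)}|)$. By Lemma \ref{first}(a) and \eqref{rho}, $\mu^{(1)}$ and $\nu$ tend to $\mu$ in $L^2(dt\times d\PP)$. By \eqref{frozen}, $\ze^{(2)}\to\ze^{\mu,v}$, and so $\mu^{(2)}\to\mu^v$. Hence $e^\ep\to\<\mu^v-\mu,(\tilde b_\mu,\tilde\si_\mu)\>$ in measure. Write
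\begin{align*}
J_\ep-J(u)={}&\big[C(\ze^{(1)},\mu^{(1)},u)-J(u)\big]+\big[C(\ze^{(1)},\nu,u)-C(\ze^{(1)},\mu^{(1)},u)\big]\\
&+\ep\big[C(\ze^{(2)},\nu,v)-C(\ze^{(1)},\nu,u)\big].
\end{align*}
Lemma \ref{first}(b) applies to the first bracket. The second equals $\ep\,\EE\int_s^T\<\mu^v-\mu,f_\mu\>dt+o(\ep)$. Using \eqref{Hiota}, we obtain
\[0\le-\EE\int_s^T\<\mu_t^v-\mu_t,H_\mu(t;\cdot)\>dt+C(\ze^{\mu,v},\mu,v)-J(u).\]
The measure $\mu^v_t-\mu_t$ depends only on $W^0$ and vanishes off $G$. So $H_\mu$ may be replaced by $h_t$, and the right side is $\hat J(v)-\hat J(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}(ii)]
By \eqref{class}, after decreasing $r>1$ there is $\Xi\in L^r(dt\times d\PP)$ such that
\[|\nabla_z\cH_t(z,v)|+|\nabla_z^2\cH_t(z,v)|\le(1+|a|)\Xi_t\qquad\text{on }[s,T]\times G .\]
The equation for $\Psi$ is triangular. Its $x$-rows have bounded coefficients. Its $a$-row has bounded coefficients, plus a source bounded by $KA$ times the $x$-rows. So $\Psi_{t,\tau}$ has all moments, uniformly in $t\le\tau$, and $\|\Psi_{t,\tau}-\mathrm{Id}\|_n\le K\sqrt{\tau-t}$. By the flow property and the continuity of Brownian martingales, $\one_G\Gamma_t$ is well defined by \eqref{Gamma} and is continuous on $[s,T]$ in $L^{r_0}(\PP)$, for $1<r_0<r$.

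Fix $v\in U$ and $N\ge1$. Let $\bar v_t=v$ on $G\cap\{|u_t|\le N\}$ and $\bar v_t=u_t$ elsewhere. Let $Y_t$ be the left side of \eqref{global} at $\bar v_t$, so that $Y\in L^1([s,T];L^1(\PP))$. Let $t_0\in(s,T)$ be a Lebesgue point of $t\mapsto Y_t\in L^1(\PP)$ and of $t\mapsto\|\Xi_t\|_r$. Take $E\in\cF_{t_0}$ and put $t_\ep=t_0+\ep$. Let $v^\ep=\bar v$ on $[t_0,t_\ep]\times E$ and $v^\ep=u$ elsewhere.

The difference $\De=Z^{v^\ep}-Z$ vanishes before $t_0$ and off $G$. Apply the Burkholder--Davis--Gundy and Gronwall inequalities, first to the $x$-component and then to the $a$-component. Since $v^\ep-u$ is bounded, and the second $z$-derivatives of $\mathbf b,\mathbf s$ are bounded by $K(1+|a|)$, we obtain in every $L^n(\PP)$
\begin{equation}\label{spike}
\begin{gathered}
\sup_t|\De_t|=O(\sqrt\ep),\qquad\De_{t_\ep}=\one_E\int_{t_0}^{t_\ep}\delta\mathbf s_t(\bar v_t)dW_t+O(\ep),\\
\De_t=\Psi_{t_\ep,t}\De_{t_\ep}+O(\ep)\quad\text{uniformly in }t\ge t_\ep .
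\end{gathered}
\end{equation}
As $\De$ has all moments, we may take expectations in It\^o's formula for $\mathbf P\cdot\De$. This gives
\begin{align*}
\hat J(v^\ep)-\hat J(u)={}&\EE\big(\Phi(Z_T+\De_T)-\Phi(Z_T)-\nabla\Phi(Z_T)\cdot\De_T\big)\\
&-\EE\int_{t_0}^T\big\{\cH_t(Z_t+\De_t,v_t^\ep)-\cH_t(Z_t,u_t)-\nabla_z\cH_t(Z_t,u_t)\cdot\De_t\big\}dt .
\end{align*}
On $[t_0,t_\ep]$, replace the integrand by $\one_E(\cH_t(Z_t,\bar v_t)-\cH_t(Z_t,u_t))$. The error is at most $K\sqrt\ep\int_{t_0}^{t_\ep}\|\Xi_t\|_rdt=o(\ep)$.

Expand the terminal term and the integral over $[t_\ep,T]$ to second order. The Hessians at the intermediate points converge in measure and are bounded in $L^{r_0}$. So, by \eqref{spike} and \eqref{Gamma}, these two terms contribute
\[-\tfrac12\EE(\De_{t_\ep}\cdot\Gamma_{t_\ep}\De_{t_\ep})+o(\ep)=-\tfrac12\EE\,\one_E\int_{t_0}^{t_\ep}\delta\mathbf s_t(\bar v_t)\cdot\Gamma_t\,\delta\mathbf s_t(\bar v_t)dt+o(\ep).\]
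For this equality, replace $\Gamma_{t_\ep}$ by $\Gamma_{t_0}$, use \eqref{spike} and the conditional It\^o isometry, and then replace $\Gamma_{t_0}$ by $\Gamma_t$. Each replacement costs $o(\ep)$, by the continuity of $\one_G\Gamma$ in $L^{r_0}$.

Lemma \ref{split} now gives $\EE\,\one_E\int_{t_0}^{t_\ep}Y_tdt\le o(\ep)$. Hence $\EE(\one_EY_{t_0})\le0$ for every $E\in\cF_{t_0}$, that is, $Y_{t_0}\le0$ a.s. This holds for almost every $t_0$. Let $N\to\infty$, and let $v$ run through a countable dense subset of $U$. Since the left side of \eqref{global} is continuous in $v$, the proof is complete.
\end{proof}

\end{document}
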